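\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{fullpage}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\title{Exact rates in the Central Limit Theorem for Brownian motions in the unit sphere in $\R^{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the centered, renormalized sum of a large number $K$ of independent Brownian motions in the unit sphere of $\R^n$, with $n\geq2$ fixed. When they start from the same point, we prove that its Wasserstein distance to the Gaussian limit, for the uniform norm on $[0,T]$, has exact order $K^{-1/2}+\sqrt{\log T}\min(1,K^{-1}\log T)$ for all $T\geq2$. It therefore tends to $0$ if and only if $\log T=o(K^{2/3})$. When the starting points are independent and uniform, the $p$-Wasserstein distance on $L^p([0,1])$, $2\leq p<\infty$, has exact order $\sqrt{\log K}/K$.
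\end{abstract}

\section{Introduction}

We take up, from a quantitative point of view, the Central Limit Theorem (CLT) of \cite{VY11}. Given independent Brownian motions (BMs) $\Theta^{(k)}$ in the unit sphere $S_{n-1}\subset\R^n$ with a common starting point, these authors show that
\[
Z^K_t\equiv\frac1{\sqrt K}\sum_{k=1}^K\left(\Theta^{(k)}_t-E\big[\Theta^{(k)}_t\big]\right),\qquad t\geq0,
\]
converges in law to an explicit Gaussian process $Z^\infty$. Their result, recalled in Section \ref{secBM}, concerns bounded time intervals and gives no rate. In Section \ref{secTCL} we determine the Wasserstein distance between $Z^K$ and $Z^\infty$ on $C([0,T];\R^n)$, up to constant factors, for all large $K$ and all $T\geq2$. In particular, the CLT holds in this distance exactly as long as $\log T=o(K^{2/3})$. We also show that the usual error $K^{-1/2}$ is only an effect of the starting point: in equilibrium, the Wasserstein distance on $L^2([0,1];\R^n)$ has order $\sqrt{\log K}/K$. The upper bounds come from one anticipating coupling, whose main ingredient is built in Section \ref{secflow}. The lower bounds are proved in Section \ref{seclow}, and an Appendix contains the auxiliary estimates.

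The closest results known to us deal with other models. For density-dependent Markov chains with a stable equilibrium, \cite{Pro20}, building on \cite{Kur78}, couples the fluctuations with their limit within $O(K^{-1/2}\log(KT))$, which covers $\log T=o(K^{1/2})$. For interacting diffusions, \cite{BS26} obtain the rate $K^{-1/2}$ for one-time marginals, uniformly in time, and \cite{ZW26} obtain all exponents below $1/4$ on path space for a Coulomb system. The general Hilbert space bound of \cite{FSWW26} has order $K^{-1/4}$. Wasserstein rates faster than $K^{-1/2}$ are known in finite dimension when more moments match the Gaussian ones, see \cite{Dav17} and \cite{Fat21}, with constants which grow with the dimension. For smooth functionals of paths we refer to \cite{Bar90}, and for higher-order approximations of the exclusion process on path space to \cite{GK26}.

Several ideas are borrowed. Comparing martingales through the square roots of their covariances is classical, see e.g.\ \cite{EMZ20}. Anticipating couplings built scale by scale go back to \cite{KMT75}, and were used for Stochastic Differential Equations by \cite{Dav14}. Our scale by scale construction uses, in place of quantile transforms, measure-preserving flows modelled on the thermostat of \cite{Nos84} and \cite{Hoo85}.

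\section{A presentation of the processes and of their limits}\label{secBM}

We fix $n\geq2$ and $\theta\in S_{n-1}$, and for $K\geq2$ we set:
\[
\lambda=\frac{n-1}2,\qquad a=1-\frac1n,\qquad \eps=\frac1{\sqrt K},\qquad J=\lceil\log_2K\rceil .
\]
Positive constants $c,C$ depend only on $n$, and $C_p$ only on $(n,p)$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\|X\|_p=E[|X|^p]^{1/p}$.

Let $\sigma(x)=\Id-xx^\top$. We realize the $\Theta^{(k)}$ through Stroock's equation
\begin{equation}\label{theta}
d\Theta^{(k)}_t=\sigma(\Theta^{(k)}_t)\,dB^{(k)}_t-\lambda\Theta^{(k)}_t\,dt,\qquad\Theta^{(k)}_0=\theta,
\end{equation}
where the $B^{(k)}$ are independent BMs in $\R^n$. Then:
\begin{equation}\label{ZM}
Z^K_t=\int_0^te^{-\lambda(t-s)}dM^K_s,\qquad M^K_t\equiv\eps\sum_{k=1}^K\int_0^t\sigma(\Theta^{(k)}_s)\,dB^{(k)}_s .
\end{equation}
The bracket of $M^K$ has density $A_t\equiv K^{-1}\sum_k\sigma(\Theta^{(k)}_t)$, with mean
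\[
Q(t)=a\,\Id+e^{-nt}\left(\tfrac1n\Id-\theta\theta^\top\right).
\]
Theorem 3.1 of \cite{VY11} states that $M^K$ and $Z^K$ converge in law to
\[
M^\infty_t=\int_0^t\sqrt{Q(s)}\,dB_s\qquad\text{and}\qquad Z^\infty_t=\int_0^te^{-\lambda(t-s)}dM^\infty_s ,
\]
where $B$ is a BM in $\R^n$. The eigenvalues of $Q(t)$ are $a(1-e^{-nt})$ on $\R\theta$ and $a+e^{-nt}/n$ on $\theta^\perp$. Hence $\sqrt Q$ has finite variation on $\R_+$, and $|\sqrt{Q(t)}-\sqrt a\,\Id|\leq Ce^{-nt}$.

When the $\Theta^{(k)}_0$ are instead independent and uniform on $S_{n-1}$, we denote the renormalized sum, its martingale part and the density of the bracket by $\bar Z^K$, $\bar M^K$ and $\bar A$. Let $\bar Z^\infty$ be the stationary Ornstein--Uhlenbeck (OU) process with covariance $n^{-1}e^{-\lambda|t-s|}\Id$, which is also the covariance of $\bar Z^K$. BM in the sphere approaches the uniform law exponentially fast in total variation, uniformly in its starting point. In particular $Z^K_{m+\cdot}$ converges in law to $\bar Z^K$ as $m\to\infty$. Likewise, $Z^\infty_{m+\cdot}$ converges in law to $\bar Z^\infty$.

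We shall use three classical inequalities, valid for $p\geq2$. The first follows from the Burkholder--Davis--Gundy inequality with constant $O(\sqrt p)$ \citep{Dav76} and Minkowski's inequality: for a BM $W$ and a predictable $H$,
\begin{equation}\label{BDG}
\Big\|\sup_{t\leq T}\Big|\int_0^tH_s\,dW_s\Big|\Big\|_p\leq C\sqrt p\,\Big(\int_0^T\|H_s\|_p^2\,ds\Big)^{1/2}.
\end{equation}
The second is hypercontractivity: $\|X\|_p\leq p\|X\|_2$ for a polynomial $X$ of degree $2$ in Gaussian variables. The third is Bernstein's inequality: if the $X_i$ are independent and centered, with $\|X_i\|_q\leq w_iq$ for all $q\geq2$, then
\begin{equation}\label{Bern}
\Big\|\sum_iX_i\Big\|_p\leq C\sqrt p\,\Big(\sum_iw_i^2\Big)^{1/2}+Cp\max_iw_i .
\end{equation}

\section{A Central Limit Theorem with exact rates}\label{secTCL}

For two continuous processes, we define
\[
\cW_{p,T}(X,Y)=\inf\Big\|\sup_{t\leq T}|X_t-Y_t|\Big\|_p,\qquad
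\cW_{L^p}(X,Y)=\inf E\Big[\int_0^1|X_t-Y_t|^pdt\Big]^{1/p},
\]
with infima over all couplings of their laws. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants depending only on $(n,p)$.

\begin{theo}\label{main}
For every $n\geq2$ there is $K_0(n)$ such that the following hold for $K\geq K_0(n)$.\\
$a)$ (Fixed starting point.) For $1\leq p<\infty$ and every $T\geq2$,
\[
\cW_{p,T}(Z^K,Z^\infty)\asymp\frac1{\sqrt K}+\sqrt{\log T}\,\min\Big(1,\frac{\log T}K\Big).
\]
$b)$ (Uniform starting points.) For $2\leq p<\infty$,
\[
\cW_{L^p}(\bar Z^K,\bar Z^\infty)\asymp\frac{\sqrt{\log K}}K .
\]
$c)$ (Uniform starting points.) For $1\leq p<\infty$ and every $T\geq K$,
\[
\cW_{p,T}(\bar Z^K,\bar Z^\infty)\asymp\sqrt{\log T}\,\min\Big(1,\frac{\log T}K\Big).
\]
\end{theo}

Part $a)$ gives at once the range of validity of the CLT:

\begin{cor}
Let $1\leq p<\infty$ and $T_K\geq2$. Then $\cW_{p,T_K}(Z^K,Z^\infty)\to0$ as $K\to\infty$ if and only if $\log T_K=o(K^{2/3})$.
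\end{cor}

The upper bounds will be deduced from a coupling on the whole half-line, which covers the martingales as well.

\begin{theo}\label{coupling}
For every $K\geq2$ there is a coupling of $M^K$ and $M^\infty$ with the following property. Let $m\geq0$ be an integer, and for $m\leq t\leq m+1$ let $X_t$ denote either $Z^K_t-Z^\infty_t$ or $(M^K_t-M^K_m)-(M^\infty_t-M^\infty_m)$. Then, for all $p\geq2$:
\begin{align}
\Big\|\sup_{m\leq t\leq m+1}|X_t|\Big\|_p&\leq C\Big(\frac{p\,e^{-m/4}}{\sqrt K}+\frac{\sqrt p\,(p+\log K)}K\Big),\label{csup}\\
\sup_{m\leq t\leq m+1}\|X_t\|_p&\leq C_p\Big(\frac{e^{-m/4}}{\sqrt K}+\frac{\sqrt{\log K}}K\Big).\label{cpt}
\end{align}
\end{theo}

The proof rests on two Propositions. Let $\cS$ be the Euclidean space of symmetric $n\times n$ matrices with trace $0$. In both statements, $W$ is a BM in $\R^n$ and $U$ is an $\cS$-valued process \emph{independent of $W$}. The coordinates of $U$ in an orthonormal basis are independent centered stationary OU processes with covariance function
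\[
\gamma(t)=v\,e^{-n|t|},\qquad v=\frac1{2a^2n(n+2)} .
\]
The first Proposition says that, after a transient period, the leading deviation of $M^K$ from a Gaussian martingale is an independent random volatility of size $\eps$. The second says that such a volatility can be removed at a cost close to $\eps^2$.

\begin{prop}\label{propred}
On an extension of the filtered probability space there is such a pair $(W,U)$, with $W$ a BM of the filtration and $U$ adapted, for which $M^K_t=\int_0^t\sqrt{A_s}\,dW_s$ and, for all $t>0$ and $p\geq2$,
\begin{equation}\label{red}
\big\|\sqrt{A_t}-\sqrt{Q(t)}\,(\Id+\eps U_t)\big\|_p\leq C\big(\eps\sqrt p\,e^{-\lambda t}+\eps^2p\big).
\end{equation}
\end{prop}

\begin{prop}\label{propflow}
For every integer $L\geq1$ there is a BM $(\tilde W_t,t\leq L)$, which is a measurable function of $(W_t,U_t)_{t\leq L}$, such that $\Delta_t\equiv\tilde W_t-\int_0^t(\Id+\eps U_s)\,dW_s$ satisfies, for all integers $0\leq m<L$ and all $p\geq2$:
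\begin{align}
\Big\|\sup_{m\leq t\leq m+1}|\Delta_t-\Delta_m|\Big\|_p&\leq C\eps^2\sqrt p\,(p+J),\label{fsup}\\
\sup_{m\leq t\leq m+1}\|\Delta_t-\Delta_m\|_p&\leq C_p\,\eps^2\sqrt J .\label{fpt}
\end{align}
\end{prop}

Proposition \ref{propflow} is proved in Section \ref{secflow}.

\pf{Proposition \ref{propred}}
We write $A_t=Q(t)-\eps V_t$, where $V_t\in\cS$ is the centered, renormalized sum of the matrices $\Theta^{(k)}_t(\Theta^{(k)}_t)^\top$. By (\ref{theta}) and It\^o's formula, $V_t=\int_0^te^{-n(t-s)}dN^K_s$, where the $\cS$-valued martingale $N^K$ is given by:
\[
\mathrm{tr}(H\,dN^K_t)=2\eps\sum_{k=1}^K\big(\sigma(\Theta^{(k)}_t)H\Theta^{(k)}_t\big)\cdot dB^{(k)}_t,\qquad H\in\cS .
\]
The bracket of $(M^K,N^K)$ has a density
\[
\Sigma_t=\begin{pmatrix}A_t&F_t^\top\\F_t&G_t\end{pmatrix},
\]
which is the average over $k$ of a fixed matrix polynomial in $\Theta^{(k)}_t$. In particular it is bounded, and (\ref{BDG}) gives $\|V_t\|_p\leq C\sqrt{p\,(t\wedge1)}$.

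The mean of this polynomial under the uniform law is $\Sigma_\infty=\mathrm{diag}(a\,\Id,b\,\Id)$, with $b=4/(n+2)$. Indeed the off-diagonal block is odd, and for $\Theta$ uniform and $H\in\cS$,
\[
4E\big[|H\Theta|^2-(\Theta\cdot H\Theta)^2\big]=4\Big(\frac1n-\frac2{n(n+2)}\Big)|H|^2=b|H|^2 .
\]
An expansion in spherical harmonics gives $|E[\Sigma_t]-\Sigma_\infty|\leq Ce^{-\lambda t}$. By Hoeffding's inequality, $\delta_t\equiv|\Sigma_t-\Sigma_\infty|$ therefore satisfies $\|\delta_t\|_p\leq C(e^{-\lambda t}+\eps\sqrt p)$.

We now factorize $\Sigma$ in triangular form. Let $\hat F=F(\sqrt A)^+$, where $^+$ denotes the pseudo-inverse. Since $\Sigma\geq0$, we have $\hat F\sqrt A=F$ and $\hat F\hat F^\top\leq G$. Set $\hat G=(G-\hat F\hat F^\top)^{1/2}$. A continuous martingale whose bracket has density $\Psi\Psi^\top$, with $\Psi$ predictable, is the integral of $\Psi$ against a BM on an extension of the space \citep[Chapter II, Section 7]{IW89}. Thus, for a BM $(W,W')$ in $\R^n\times\cS$:
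\[
dM^K=\sqrt A\,dW,\qquad dN^K=\hat F\,dW+\hat G\,dW' .
\]
We have $|\hat F_t|\leq C\delta_t$: if $\delta_t\leq a/2$ this follows from $A_t\geq\frac a2\Id$, and otherwise from the boundedness of $\hat F$. By (\ref{root}) in the Appendix, $|\hat G_t-\sqrt b\,\Id|\leq C\delta_t$ as well.

Let $\tilde V$ be the stationary solution of $d\tilde V=-n\tilde V\,dt+\sqrt b\,dW'$, with an independent initial value which we add to the initial $\sigma$-field. Then $U\equiv-\tilde V/(2a)$ is independent of $W$ and has the required law. Since
\[
V_t-\tilde V_t=-e^{-nt}\tilde V_0+\int_0^te^{-n(t-s)}\big(\hat F_s\,dW_s+(\hat G_s-\sqrt b\,\Id)\,dW'_s\big)
\]
and $n>\lambda$, (\ref{BDG}) yields $\|V_t-\tilde V_t\|_p\leq C(\sqrt p\,e^{-\lambda t}+\eps p)$.

Finally, let $X=\sqrt{A_t}-\sqrt{Q(t)}$ and $Y=\sqrt{Q(t)}-\sqrt a\,\Id$. As $Q(t)\geq c\,(t\wedge1)\Id$, (\ref{root}) and the bound on $V_t$ give $\|X\|_p\leq C\eps\sqrt p$. Squaring $\sqrt{A_t}$, we find $2\sqrt a\,X+XY+YX+X^2=-\eps V_t$, whence:
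\[
X-\eps\sqrt{Q(t)}\,U_t=\frac{\eps(\tilde V_t-V_t)-XY-YX-X^2}{2\sqrt a}-\eps YU_t .
\]
Since $|Y|\leq Ce^{-nt}$, every term on the right obeys (\ref{red}).
\QED

\pf{Theorem \ref{coupling}}
Fix $L$, continue $\tilde W$ after time $L$ with the increments of $W$, and set $M^\infty=\int\sqrt Q\,d\tilde W$. Integrals of $\sqrt Q$ are defined pathwise, by parts. For $m<L$ and $m\leq t\leq m+1$, the increment of $M^K-M^\infty$ over $[m,t]$ equals
\[
\int_m^t\big(\sqrt{A_s}-\sqrt{Q(s)}(\Id+\eps U_s)\big)dW_s-\sqrt{Q(t)}(\Delta_t-\Delta_m)+\int_m^td\sqrt{Q(s)}\,(\Delta_s-\Delta_m).
\]
By (\ref{BDG}) and (\ref{red}), the supremum of the first term has $L^p$ norm at most $C(\eps pe^{-\lambda m}+\eps^2p^{3/2})$. The other terms are controlled by Proposition \ref{propflow}. This proves (\ref{csup}) and (\ref{cpt}) for the martingales. For $Z^K-Z^\infty$, we cut the integral in (\ref{ZM}) at the integers and integrate each piece by parts. The piece on $[l,l+1]$ receives a factor $Ce^{-\lambda(m-l)}$, and we sum over $l\leq m$, using $\lambda\geq1/2$.

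The couplings obtained for different $L$ have the same marginals, so they are tight. By Fatou's lemma, any limit point as $L\to\infty$ satisfies the bounds for all $m$.
\QED

\pf{Theorem \ref{main}, upper bounds}
Let $\omega_m=\sup_{[m,m+1]}|Z^K-Z^\infty|$, and let $b_m$ be the right-hand side of (\ref{csup}) for the exponent $p_m=p+1+2\log(m+1)$. For $x\geq1$,
\[
P(\omega_m>e\,x\,b_m)\leq(ex)^{-p_m}\leq x^{-p-1}(m+1)^{-2}.
\]
Hence $\|\sup_m\omega_m/b_m\|_p\leq C_p$, and:
\begin{equation}\label{upper}
\cW_{p,T}(Z^K,Z^\infty)\leq C_p\max_{m\leq T}b_m\leq C_p\Big(\frac1{\sqrt K}+\frac{\sqrt{\log T}\,\log(KT)}K\Big).
\end{equation}
As $\sqrt{\log T}\log K\leq(\log T)^{3/2}+C\sqrt K$, this gives $a)$ when $\log T\leq K$. When $\log T>K$, we use $|Z^K_t|\leq2\sqrt K$ and the Gaussian bound $\|\sup_{t\leq T}|Z^\infty_t|\|_p\leq C_p\sqrt{\log T}$.

Next we shift the coupling of Theorem \ref{coupling} by an integer time which tends to infinity, and take a limit point. This gives a coupling of $\bar Z^K$ and $\bar Z^\infty$ which satisfies (\ref{csup}) and (\ref{cpt}), hence (\ref{upper}), without the terms in $K^{-1/2}$. The upper bound in $b)$ follows from (\ref{cpt}). The one in $c)$ follows as in $a)$, since now $\log(KT)\leq2\log T$.
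\QED

\begin{rem}\textbf{(Anticipation is necessary)}\\
Suppose that $\bar Z^K$ and $\bar Z^\infty$ are adapted to a common filtration, in which their martingale parts remain martingales. By the Kunita--Watanabe inequality, the bracket of the first coordinate of their difference has density at least $((\bar A_t)_{11}^{1/2}-\sqrt a)^2$. The mean of this quantity is at least $\frac14\mathrm{Var}((\bar A_t)_{11})=c/K$. Thus $\|\bar Z^K_t-\bar Z^\infty_t\|_2\geq c\sqrt{(t\wedge1)/K}$, and no such coupling attains the rate in $b)$.
\end{rem}

\section{Removing a small independent volatility}\label{secflow}

We work on $[0,L]$, and $\langle\cdot,\cdot\rangle$ now denotes the scalar product of $L^2([0,L])$, for functions with values in $\R^n$ or in $\cS$. No constant depends on $L$.

Let $\cD_j$ be the family of dyadic intervals of length $2^{-j}$ in $[0,L]$, and $\cD=\bigcup_{0\leq j<J}\cD_j$. For $I\in\cD$, let $h_I$ be the $L^2$-normalized Haar function and $s_I(t)=\int_0^th_I$, so that $|s_I|\leq|I|^{1/2}1_I$. For a function $f$, we write $f_I=\int fh_I$, and $\bar f_I$ for its mean on $I$. Let $P_J$ be the averaging operator on the intervals of $\cD_J$, and let $\mathcal H$ and $\mathcal U$ be its (finite-dimensional) ranges on $\R^n$-valued and $\cS$-valued functions. We decompose
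\[
W_t=\int_0^tg(s)\,ds+\beta_t ,
\]
where $g$ is a standard Gaussian vector of $\mathcal H$ and $\beta$ consists of Brownian bridges on the intervals of $\cD_J$. The objects $g$, $\beta$ and $U$ are independent.

For $\psi\in L^2([0,L];\cS)$ we define symmetric operators on $\mathcal H$ by:
\[
\Pi(\psi)g=(P_J\psi)\,g,\qquad D_j(\psi)g=\sum_{I\in\cD_j}\bar\psi_Ig_I\,h_I,\qquad D=\sum_{0\leq j<J}D_j,\qquad R=\Pi-D .
\]
They are linear in $\psi$, depend only on $P_J\psi$, and have trace $0$. Since $\int h_I=\int h_I^3=0$, refining the partition one level at a time gives the usual dyadic paraproduct formula: for $f,g\in\mathcal H$,
\begin{equation}\label{para}
\langle f,R(\psi)g\rangle=\sum_{I\in\cD_0}\bar f_I\cdot\bar\psi_I\bar g_I+\sum_{I\in\cD}\big(\bar f_I\cdot\psi_Ig_I+f_I\cdot\psi_I\bar g_I\big).
\end{equation}

We would like to move $g$ to $g+\eps\Pi(U)g$ without changing its law. This becomes approximately possible if $U$ is allowed to move too. Let $\Gamma\psi(t)=\int_0^L\gamma(t-s)\psi(s)ds$ be the covariance operator of $U$, which is positive definite. For $\cB\in\{R,D_0,\ldots,D_{J-1}\}$, define $q_\cB(g)\in\mathcal U$ by $\langle q_\cB(g),\psi\rangle=\langle g,\cB(\psi)g\rangle$ for all $\psi$.

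\begin{prop}\label{propinv}
For each such $\cB$, the differential equation (in an auxiliary time variable)
\begin{equation}\label{flow}
\dot g=\cB(U)g,\qquad\dot U=-\Gamma q_\cB(g)
\end{equation}
defines a global flow which preserves the law of $(g,U)$.
\end{prop}

\pf{Proposition \ref{propinv}}
Choose a basis $(\psi_\alpha)$ of $\mathcal U$ which is orthonormal for $\langle\cdot,\Gamma\cdot\rangle$. The variables $y_\alpha=\langle U,\psi_\alpha\rangle$ are independent standard Gaussians, and $U=\sum_\alpha y_\alpha\Gamma\psi_\alpha+U^\perp$, where $U^\perp$ is independent of $(g,y)$ and $P_JU^\perp=0$. Equation (\ref{flow}) leaves $U^\perp$ fixed and, with $\cB_\alpha=\cB(\Gamma\psi_\alpha)$, it reads:
\[
\dot g=\sum_\alpha y_\alpha\cB_\alpha g,\qquad\dot y_\alpha=-\langle g,\cB_\alpha g\rangle .
\]
This finite-dimensional system conserves $\langle g,g\rangle+|y|^2$, so its solutions are global. Its divergence is $\sum_\alpha y_\alpha\mathrm{tr}\,\cB_\alpha=0$, so it preserves the standard Gaussian measure.
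\QED

\pf{Proposition \ref{propflow}}
Starting from $(g,U)$, we run the flows of $R,D_0,D_1,\ldots,D_{J-1}$ one after the other, each for a time $\eps$. The order matters: the flow of $D_j$ moves $U$ by about $\eps2^{j/2}$, and this must not affect the coarser scales.

Let $(g^*,U^*)$ be the state after the flow of $R$, let $(g^{j,s},U^{j,s})$ be the state at time $s\in[0,\eps]$ of the flow of $D_j$, and let $\tilde g$ be the final value of the first component. By Proposition \ref{propinv}, \emph{every intermediate state has the law of $(g,U)$}. As $\tilde g$ is independent of $\beta$, the process $\tilde W_t\equiv\int_0^t\tilde g+\beta_t$ is a BM.

We may assume $p\geq8$. For $m\leq t\leq m+1$, we have $\Delta_t-\Delta_m=r^{(1)}_t+r^{(2)}_t+r^{(3)}_t$, where:
\begin{align*}
r^{(1)}_t&=\eps\int_m^t\Pi(U)g-\eps\int_m^tU\,dW,\\
r^{(2)}_t&=\int_m^t\big(g^*-g-\eps R(U)g\big)+\eps\int_m^t\big(D(U^*)g^*-D(U)g\big),\\
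r^{(3)}_t&=\int_m^t\big(\tilde g-g^*-\eps D(U^*)g^*\big).
\end{align*}
We shall use the Gaussian bound $\|\sup_{[m,m+1]}|U|\|_p\leq C\sqrt p$.

\medskip\noindent
$a)$ \emph{The discretization.} By independence, $W$ remains a BM when the whole path of $U$ is known at time $0$, and
\[
r^{(1)}_t=-\eps\int_m^t(U-P_JU)\,dW-\eps\,(P_JU)(t)\,\beta_t .
\]
Since $2^{-J/2}\leq\eps$, we have $\|(U-P_JU)(t)\|_p+\|\beta_t\|_p\leq C\eps\sqrt p$. The maximum of the $2^J$ bridges satisfies $\|\sup_{[m,m+1]}|\beta|\|_p\leq C\eps\sqrt{p+J}$. By (\ref{BDG}) and H\"older's inequality, $r^{(1)}$ obeys the bounds (\ref{fsup}) and (\ref{fpt}).

\medskip\noindent
$b)$ \emph{The flow of $R$.} Let $x\in\R^n$ be a unit vector, let $[u,t]\subset[m,m+1]$ have length $\delta$, and put $f=P_J(x1_{[u,t]})$. For $\cB\in\{R,D\}$, along the flow of $R$:
\begin{equation}\label{der}
\frac d{ds}\langle f,\cB(U)g\rangle=\langle R(U)\cB(U)f,g\rangle-\langle f,\cB(\phi)g\rangle,\qquad\phi\equiv\Gamma q_R(g).
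\end{equation}
The law of the right-hand side does not depend on $s$. The operators $R(U)$ and $D(U)$ preserve the space of functions supported in $[m,m+1]$, and have norm at most $2\sup_{[m,m+1]}|U|$ on it. Conditioning on $U$, we see that the first term has $L^p$ norm at most $Cp^{3/2}\delta^{1/2}$.

For the second term, we note that $\sum_{I\in\cD_j}|\bar f_I|=2^j\delta$. Moreover $f_I\neq0$ for at most two $I\in\cD_j$, and then $|f_I|\leq\min(\delta^{1/2},2^{-j/2})\leq\delta^{1/4}2^{-j/4}$. For $I\in\cD_j$ we also have, by (\ref{qR}) in the Appendix:
\[
\|g_I\|_p\leq C\sqrt p,\quad\|\bar g_I\|_p\leq C2^{j/2}\sqrt p,\quad\|\bar\phi_I\|_p\leq Cp,\quad\|\phi_I\|_p\leq Cp\,2^{-5j/4}.
\]
We apply H\"older's inequality to each term of (\ref{para}) and of $\langle f,D(\phi)g\rangle=\sum_If_I\cdot\bar\phi_Ig_I$, and get:
\[
\|\langle f,\cB(\phi)g\rangle\|_p\leq Cp^{3/2}\sum_{j\geq0}\big(\delta\,2^{-j/4}+\delta^{1/4}2^{-j}+\delta^{1/4}2^{-j/4}\big)\leq Cp^{3/2}\delta^{1/4}.
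\]
Integrating (\ref{der}) twice for $\cB=R$ and once for $\cB=D$, we obtain
\[
\|r^{(2)}_t-r^{(2)}_u\|_p\leq C\eps^2p^{3/2}|t-u|^{1/4}.
\]
Since $\sum_l2^{l/p-l/4}\leq C$ for $p\geq8$, dyadic chaining gives $\|\sup_{[m,m+1]}|r^{(2)}|\|_p\leq C\eps^2p^{3/2}$.

\medskip\noindent
$c)$ \emph{The flows of the $D_j$.} Among these, only the flow of $D_j$ moves the coefficients $g_I$, $I\in\cD_j$, and it does so according to $\dot g_I=\bar U_Ig_I$. Hence $r^{(3)}_t=\sum_{I\in\cD}s_I(t)e_I$ where, for $I\in\cD_j$:
\begin{gather*}
e_I\equiv\tilde g_I-g^*_I-\eps\bar U^*_Ig^*_I=\bar\Psi^j_I\,g^*_I+\rho_I,\\
\Psi^j=\int_0^\eps(U^{j,s}-U^*)\,ds,\qquad\rho_I=\int_0^\eps ds\int_0^sdu\ \bar U^{j,s}_I\,\bar U^{j,u}_I\,g^{j,u}_I .
\end{gather*}
By H\"older's inequality, $\|\rho_I\|_p\leq C\eps^2p^{3/2}$. Next, $U^{j,s}-U^*$ is the displacement produced by the flows of $D_0,\ldots,D_j$. So, by (\ref{qD}) in the Appendix, $\eta_j\equiv\sup_{[m,m+1]}|\Psi^j|$ satisfies
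\begin{equation}\label{eta}
\|\eta_j\|_p\leq C\eps^2\sum_{l\leq j}\big(2^{l/2}\sqrt p+p\big)\leq C\eps^2\big(2^{j/2}\sqrt p+(j+1)p\big).
\end{equation}
Let $I_j(t)$ be the interval of $\cD_j$ which contains $t$. By the Cauchy--Schwarz inequality:
\[
|r^{(3)}_t|\leq\Big(\sum_{j<J}2^{-j}\eta_j^2\Big)^{1/2}\Big(\sum_{j<J}|g^*_{I_j(t)}|^2\Big)^{1/2}+\sum_{j<J}2^{-j/2}|\rho_{I_j(t)}| .
\]
By (\ref{eta}), the first factor has $L^{2p}$ norm at most $C\eps^2\sqrt{p(p+J)}$. As $t$ runs through $[m,m+1)$, the second factor runs through at most $2^J$ norms of standard Gaussian vectors of dimension $nJ$. Their moments of order $2p+J$ show that their maximum has $L^{2p}$ norm at most $C\sqrt{p+J}$. The supremum of the last sum has $L^p$ norm at most $C\eps^2p^{3/2}\sum_j2^{j/p-j/2}$. This completes the proof of (\ref{fsup}).

For (\ref{fpt}) we use a symmetry. Changing the signs of any set of coefficients $g^*_I$ preserves the law of $(g^*,U^*)$. Since each $q_{D_j}$ is even in every $g_I$, this change leaves all the $U^{j,s}$ unchanged, and changes the signs of the corresponding $e_I$. Thus the law of $(e_I)$ is invariant under multiplication by independent random signs. As $\|e_I\|_p\leq C_p\eps^22^{j/2}$ for $I\in\cD_j$, Khintchine's and Minkowski's inequalities give:
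\[
\|r^{(3)}_t\|_p\leq C_p\Big(\sum_{j<J}2^{-j}\|e_{I_j(t)}\|_p^2\Big)^{1/2}\leq C_p\,\eps^2\sqrt J .
\]
Together with $a)$ and $b)$, this proves (\ref{fpt}).
\QED

\section{Optimality of the rates}\label{seclow}

\pf{Theorem \ref{main}, lower bounds}
Throughout, $K$ is large. It suffices to take $p=1$ in $a)$ and $c)$, and $p=2$ in $b)$.

\medskip\noindent
$1)$ \emph{The term $K^{-1/2}$ in $a)$.} For $x_t=\theta\cdot\Theta^{(1)}_t$, It\^o's formula gives:
\[
E[x_t]=e^{-\lambda t},\quad E[x_t^2]=\frac1n+ae^{-nt},\quad E[x_t^3]=\frac{3e^{-\lambda t}+(n-1)e^{-3(n+1)t/2}}{n+2}.
\]
The third cumulant $\kappa(t)$ of $x_t$ is analytic, and $e^{\lambda t}\kappa(t)\to-6/(n(n+2))$ as $t\to\infty$. So $\kappa(t_0)\neq0$ for some $t_0\in(0,1]$. Now
\[
E\big[\exp(i\theta\cdot Z^K_{t_0})\big]=\exp\Big(-\tfrac12\mathrm{Var}(x_{t_0})-\tfrac i6\kappa(t_0)\eps+O(\eps^2)\Big).
\]
Hence $|E[\sin(\theta\cdot Z^K_{t_0})]|\geq c\eps$, while $E[\sin(\theta\cdot Z^\infty_{t_0})]=0$. Thus $\cW_{1,T}\geq c\eps$. This proves $a)$ for $T<K$, because then $(\log T)^{3/2}/K\leq C\eps$.

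\medskip\noindent
$2)$ \emph{The case $T\geq K$ in $a)$ and $c)$.} We compare maxima of almost independent variables, a device familiar from the high-dimensional CLT (see e.g.\ \citealp{CCK23}). The argument is the same for both initial conditions.

Let $\tau=\sqrt T$ and $N\leq\tau$. We observe $\sqrt n$ times the first coordinate of each process at the times $\tau,2\tau,\ldots,N\tau$. The family $(\Theta^{(k)}_{i\tau})_{k\leq K,\,i\leq N}$ is within $CKNe^{-c\tau}$ of an independent uniform family in total variation. Also $|Z^K_t|\leq2\sqrt K$ and $|E[\Theta^{(k)}_{i\tau}]|\leq e^{-\lambda\tau}$. So the observations of $Z^K$ can be coupled with independent copies $Y_1,\ldots,Y_N$ of the variable $Y$ of Appendix \ref{aptail}, with mean maximal error at most $CK^{3/2}Ne^{-c\tau}$. The vectors $Z^\infty_{i\tau}-e^{-\lambda\tau}Z^\infty_{(i-1)\tau}$ are independent and Gaussian, with covariance $n^{-1}\Id+O(e^{-c\tau})$. So the observations of $Z^\infty$ can be coupled, with the same error bound, with independent standard Gaussians. These errors are $o(1/K)$, uniformly in $T\geq K$.

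Let $\Phi$ be the standard normal distribution function. The maximum is $1$-Lipschitz, and the $1$-Wasserstein distance on $\R$ is the $L^1$ distance between distribution functions. Therefore:
\begin{equation}\label{maxima}
\sqrt n\,\cW_{1,T}\geq\int_\R\big|P(Y\leq x)^N-\Phi(x)^N\big|\,dx-o(1/K).
\end{equation}
With the constants $c_0,c_1$ of (\ref{tail}), we choose:
\[
N=\big\lfloor\min(\sqrt T,e^{c_0^2K/2})\big\rfloor,\qquad 1-\Phi(z)=\frac1N,\qquad d=\frac{c_1z^3}{64K}.
\]
Then $N\to\infty$, $z\sim\sqrt{2\log N}$, $z\leq c_0\sqrt K$ and $d\leq z/4$. The hazard rate $\Phi'/(1-\Phi)$ is at most $4z$ on $[1,2z]$. So (\ref{tail}) gives, for $z/2\leq x\leq z$:
\[
P(Y>x)\leq e^{-4zd}\,(1-\Phi(x))\leq1-\Phi(x+d).
\]
Consequently, the integral in (\ref{maxima}) is at least
\[
\int_{z/2}^z\big(\Phi(x+d)^N-\Phi(x)^N\big)dx\geq d\,\big(\Phi(z)^N-\Phi(3z/4)^N\big)\geq\frac d4,
\]
because $\Phi(z)^N\to1/e$ and $\Phi(3z/4)^N\to0$. We have shown that
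\[
\cW_{1,T}\geq c\,\min(\log T,K)^{3/2}/K,
\]
which is the required bound when $\log T\leq K$. When $\log T>K$, it gives $\cW_{1,T}\geq c\sqrt K$. On the other hand, observing $Z^\infty$ at $\lfloor\sqrt T\rfloor$ times as above gives $\cW_{1,T}\geq c\sqrt{\log T}-2\sqrt K$. These two inequalities imply $\cW_{1,T}\geq c\sqrt{\log T}$. With $1)$, this proves $a)$ and $c)$.

\medskip\noindent
$3)$ \emph{Part $b)$.} Let $u_k(t)=\sqrt2\sin(k\pi t)$. For $z\in L^2([0,1];\R^n)$, we define:
\begin{gather*}
\xi_k(z)=\int_0^1(\lambda u_k-u_k')\,z\,dt,\qquad S_j=2^{-j}\sum_{2^j\leq k<2^{j+1}}\xi_{k,1}\,\xi_{k,2},\\
\zeta_j=\Big(2^{-j}\sum_{2^j\leq k<2^{j+1}}|\xi_k|^2\Big)^{1/2},\qquad\mathcal F=\sum_{0\leq j<J}S_j^2,
\end{gather*}
where $\xi_{k,1},\xi_{k,2}$ are the first two coordinates of $\xi_k$. By Bessel's inequality for sines and cosines, $\sum_j2^{-j}\zeta_j(z)^2\leq C\|z\|_{L^2}^2$. Also $|S_j(z)-S_j(w)|\leq\zeta_j(z-w)(\zeta_j(z)+\zeta_j(w))$. Hence:
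\begin{equation}\label{Lip}
|\mathcal F(z)-\mathcal F(w)|\leq C\|z-w\|_{L^2}\Big(\sum_{j<J}2^j\big(|S_j(z)|+|S_j(w)|\big)^2\big(\zeta_j(z)+\zeta_j(w)\big)^2\Big)^{1/2}.
\end{equation}
Integrating by parts, we find that $\xi_k(\bar Z^K)=\int_0^1u_k\,d\bar M^K$, and that the $\xi_k(\bar Z^\infty)$ are independent with law $\mathcal N(0,a\,\Id)$. We write $\bar M^K=\int\sqrt{\bar A}\,dW$. By (\ref{root}) and Hoeffding's inequality, $\|\sqrt{\bar A_t}-\sqrt a\,\Id\|_8\leq C\eps$, and so $\|\xi_k(\bar Z^K)-\sqrt a\int_0^1u_k\,dW\|_8\leq C\eps$. For both processes and $j<J$, it follows that
\[
\|\zeta_j\|_4\leq C,\qquad\|S_j\|_4\leq C(2^{-j/2}+\eps)\leq C2^{-j/2}.
\]
Taking expectations in (\ref{Lip}) under an arbitrary coupling, we obtain:
\begin{equation}\label{dual}
\big|E[\mathcal F(\bar Z^K)]-E[\mathcal F(\bar Z^\infty)]\big|\leq C\sqrt J\ \cW_{L^2}(\bar Z^K,\bar Z^\infty).
\end{equation}

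Let $\Theta$ be a single stationary BM in the sphere. Since $\mathcal F$ is a homogeneous polynomial of degree $4$ in finitely many linear forms, the expansion of fourth moments gives exactly:
\begin{equation}\label{cum}
E[\mathcal F(\bar Z^K)]-E[\mathcal F(\bar Z^\infty)]=\frac1K\big(E[\mathcal F(\Theta)]-E[\mathcal F(\bar Z^\infty)]\big).
\end{equation}
Here $E[\mathcal F(\bar Z^\infty)]=a^2\sum_{j<J}2^{-j}\leq2$. Let $\pi_j(s,t)=2^{-j}\sum_{2^j\leq k<2^{j+1}}u_k(s)u_k(t)$, and let $\mu_1,\mu_2$ be the martingale parts of the coordinates $\Theta_1,\Theta_2$. By It\^o's formula:
\[
S_j(\Theta)=-\int_0^1\pi_j(t,t)\Theta_1(t)\Theta_2(t)\,dt+\int_0^1\!\!\int_0^t\pi_j(s,t)\big(d\mu_1(s)d\mu_2(t)+d\mu_2(s)d\mu_1(t)\big).
\]
The brackets of $\mu_1,\mu_2$ have densities at most $1$, so the double integral has second moment at most $C\iint\pi_j^2=C2^{-j}$. Moreover $\pi_j(t,t)=1-2^{-j}\sum_k\cos(2k\pi t)$ tends to $1$ in $L^2([0,1])$. Thus, as $j\to\infty$:
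\[
E[S_j(\Theta)^2]\longrightarrow E\Big[\Big(\int_0^1\Theta_1\Theta_2\,dt\Big)^2\Big]=\frac1{n(n+2)}\int_0^1\!\!\int_0^1e^{-n|t-s|}ds\,dt>0 .
\]
So (\ref{cum}) is at least $cJ/K$ for large $K$, and (\ref{dual}) yields $\cW_{L^2}\geq c\sqrt J/K$.
\QED

\begin{rem}\textbf{(What is left open)}\\
For uniform starting points, fixed $T\geq2$ and $2\leq p<\infty$, our proofs place $\cW_{p,T}(\bar Z^K,\bar Z^\infty)$ between constant multiples of $\sqrt{\log K}/K$ and $(\log K)/K$. We have not determined its exact order. We have not tracked the dependence of the constants on $n$ either.
\end{rem}

\appendix
\section{Appendix}

\subsection{Differences of square roots}
If $A\geq0$ and $Q\geq q\,\Id$ are symmetric matrices, with $q>0$, then we have the standard bound:
\begin{equation}\label{root}
|\sqrt A-\sqrt Q|\leq|A-Q|/\sqrt q .
\end{equation}
Indeed, if $Ax=\alpha x$ and $Qy=\alpha'y$, then $x\cdot(A-Q)y=(\sqrt\alpha+\sqrt{\alpha'})\,x\cdot(\sqrt A-\sqrt Q)y$. It remains to sum the squares over two orthonormal eigenbases.

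\subsection{The quadratic forms $q_R$ and $q_{D_j}$}
We keep the notation of Section \ref{secflow}.

\begin{prop}\label{propq}
Let $\phi=\Gamma q_R(g)$. For $p\geq2$, $t\in[0,L]$, $I\in\cD$, $j<J$ and $m<L$:
\begin{gather}
\|\phi(t)\|_p\leq Cp,\qquad\|\phi_I\|_p\leq Cp\,|I|^{5/4},\label{qR}\\
\Big\|\sup_{[m,m+1]}|\Gamma q_{D_j}(g)|\Big\|_p\leq C\big(2^{j/2}\sqrt p+p\big).\label{qD}
\end{gather}
\end{prop}

\pf{Proposition \ref{propq}}
$a)$ Let $\psi$ be absolutely continuous with values in $\cS$. By (\ref{para}),
\[
\langle q_R(g),\psi\rangle=\sum_{I\in\cD_0}\bar g_I\cdot\bar\psi_I\bar g_I+2\sum_{I\in\cD}\bar g_I\cdot\psi_Ig_I .
\]
The terms of the first sum are independent, and centered because $\mathrm{tr}\,\bar\psi_I=0$. Those of the second, taken afterwards and from coarse to fine, are martingale differences, with
\[
E[(\bar g_I\cdot\psi_Ig_I)^2]=\frac{|\psi_I|^2}{|I|}\leq\Big(\int_I|\psi'|\Big)^2\leq|I|^{1/2}\,\|\psi'\|_{L^2}\int_I|\psi'| .
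\]
Summing, we get:
\begin{equation}\label{var}
\|\langle q_R(g),\psi\rangle\|_2^2\leq C\big(\|\psi\|_{L^2}^2+\|\psi'\|_{L^1}\|\psi'\|_{L^2}\big).
\end{equation}
The coordinate of $\phi(t)$ along a unit vector $H\in\cS$ corresponds to $\psi=\gamma(t-\cdot)H$, for which (\ref{var}) is bounded by $C$. The coordinate of $\phi_I$ corresponds to $\psi=(\gamma*h_I)H$. Since $\gamma''=n^2\gamma-2nv\,\delta_0$, we then have:
\[
\psi=(\gamma'*s_I)H,\qquad\psi'=(n^2\gamma*s_I-2nv\,s_I)H .
\]
As $\|s_I\|_{L^1}\leq|I|^{3/2}$ and $\|s_I\|_{L^2}\leq|I|$, Young's inequality bounds (\ref{var}) by $C|I|^{5/2}$. Hypercontractivity now gives (\ref{qR}).

\noindent
$b)$ The sum $\langle q_{D_j}(g),\psi\rangle=\sum_{I\in\cD_j}g_I\cdot\bar\psi_Ig_I$ has independent centered terms. By (\ref{Bern}), its $L^p$ norm is at most $C(2^{j/2}\sqrt p\,\|\psi\|_{L^2}+p\|\psi\|_{L^\infty})$. Taking $\psi=\gamma(t-\cdot)H$ and $\psi=\gamma'(t-\cdot)H$, we see that $\chi=\Gamma q_{D_j}(g)$ satisfies $\|\chi(t)\|_p+\|\chi'(t)\|_p\leq C(2^{j/2}\sqrt p+p)$. Since $\sup_{[m,m+1]}|\chi|\leq|\chi(m)|+\int_m^{m+1}|\chi'|$, (\ref{qD}) follows.
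\QED

\subsection{The tail of the equilibrium marginal}\label{aptail}
Let $X$ be $\sqrt n$ times a coordinate of a uniform point of $S_{n-1}$, and let $Y$ be the sum of $K$ independent copies of $X$, divided by $\sqrt K$.

\begin{prop}\label{proptail}
There are $c_0,c_1\in(0,1)$ and $x_0$, depending only on $n$, such that for large $K$:
\begin{equation}\label{tail}
P(Y>x)\leq e^{-c_1x^4/K}\,(1-\Phi(x)),\qquad x_0\leq x\leq c_0\sqrt K .
\end{equation}
\end{prop}

\pf{Proposition \ref{proptail}}
We use the saddlepoint method of \cite{Dan54}. The variable $X$ is bounded and symmetric, with variance $1$ and fourth cumulant $-6/(n+2)$. So the Legendre transform of $\Lambda(h)=\log E[e^{hX}]$ satisfies, for small $c_0,c_1$:
\[
\Lambda^*(y)=\frac{y^2}2+\frac{y^4}{4(n+2)}+O(y^6)\geq\frac{y^2}2+2c_1y^4,\qquad|y|\leq c_0 .
\]
For $y=x/\sqrt K\in[0,c_0]$, let $h$ solve $\Lambda'(h)=y$; we may assume $|h|\leq1$. Let $\chi_h$ be the characteristic function of $X-y$ under the law tilted by $e^{hX-\Lambda(h)}$. By Fourier inversion, the density of $Y$ at $x$ is
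\[
f_K(x)=\frac{e^{-K\Lambda^*(y)}}{2\pi}\int_\R\chi_h(s/\sqrt K)^K\,ds .
\]
The density of $X$ is proportional to $(1-u^2/n)^{(n-3)/2}$ on $(-\sqrt n,\sqrt n)$, so the tilted densities form a compact subset of $L^1\cap L^{3/2}$. Hence, uniformly in $|h|\leq1$, the function $\chi_h$ is bounded in $L^3$ (Hausdorff--Young) and $\sup_{|s|\geq\delta}|\chi_h(s)|<1$ for each $\delta>0$. The range $|s|\geq\delta\sqrt K$ thus contributes an exponentially small amount to the integral. For small $\delta$ and $|s|\leq\delta\sqrt K$, Taylor's formula gives:
\[
\chi_h(s/\sqrt K)^K=e^{-\Lambda''(h)s^2/2}\Big(1-\frac{i\Lambda'''(h)s^3}{6\sqrt K}\Big)+O\big(K^{-1}e^{-cs^2}\big).
\]
The cubic term integrates to $0$, and $\Lambda''(h)=1+O(y^2)$. Therefore, for $x_0$ large enough and $x_0\leq x\leq c_0\sqrt K$:
\[
f_K(x)\leq\Phi'(x)\exp\Big(\frac{-2c_1x^4+C(1+x^2)}K\Big)\leq\Phi'(x)\,e^{-c_1x^4/K}.
\]
Finally, Chernoff's bound gives, for large $K$:
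\[
P(Y>c_0\sqrt K)\leq e^{-K\Lambda^*(c_0)}\leq e^{-c_1c_0^4K}\big(1-\Phi(c_0\sqrt K)\big).
\]
Adding this to the integral of $f_K$ over $[x,c_0\sqrt K]$, we obtain (\ref{tail}).
\QED

\end{document}
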